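\documentclass[reprint,amsmath,amssymb,pre]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Infinite-order dismantling transition in random graphs with random removal costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $C$-dismantling problem asks for the cheapest set of vertices whose removal leaves no connected component with more than $C$ vertices. On a sparse random graph with $N$ vertices, its cost per vertex approaches the decycling cost $\theta$ when $1\ll C\ll N$. Attacks based on decycling make the giant component collapse abruptly. We prove that the optimal attack behaves very differently when the costs are random. Take an Erd\H{o}s--R\'enyi graph of any mean degree $c>1$, with independent vertex costs whose law has support $[0,1]$ and no atom at $0$. With a budget $(\theta-\delta)N$, the smallest achievable relative size of the largest component lies between $e^{-A/\delta}$ and $\delta^m$, for every $m$ and all sufficiently small $\delta$. The transition is therefore continuous and of infinite order. The fraction of vertices with a cost other than $1$ may be arbitrarily small. The result extends to supercritical random graphs with prescribed, exponentially bounded degrees, provided that a positive fraction of vertices have degree two or cost zero, or that links can also be removed at such random costs. The proof needs neither the value of $\theta$ nor replica symmetry. With random link costs, the corresponding upper bound on the expected dismantling cost holds, along subsequences, on all bounded-degree networks with few short cycles and $\theta>0$. Finally, we construct such networks with uniform costs on which the transition has finite order, so the disorder cannot be dropped from the last statement.
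\end{abstract}

\maketitle

\section{Introduction}

Let $\G(\mathcal V,\mathcal E)$ be a graph with $N$ vertices and $M$ links. A set of vertices $C$-dismantles $\G$ if no connected component has more than $C$ vertices after its removal~\cite{EF,JT}. The $C$-dismantling (CD) problem is to find such a set of minimum size or, when each vertex has a removal cost, of minimum total cost~\cite{Qin,Ren}. When $C$ is a small fraction of $N$, it is also called optimal percolation~\cite{MM}.

The problem measures how well a network withstands a planned attack, and how cheaply vaccination can confine an epidemic. In both settings one wants to know how small the largest component can be made with a given budget. Unequal costs express the fact that some sites are better protected than others.

Janson and Thomason~\cite{JT} proved that on Erd\H{o}s--R\'enyi (ER) and regular random (RR) graphs the optimal fraction of removed vertices is essentially the same for all $1\ll C\ll N$. It equals the fraction needed to destroy all cycles. They asked whether the optimum is strictly monotone in $C/N$, and proved this only at the upper end of the range. The decycling threshold was later estimated by the cavity method and approached by message-passing algorithms~\cite{Zhou,Braunstein,MZ}. Qin~\cite{Qin} introduced a spin-glass model for finite $C$ with arbitrary vertex costs. He found numerically that the optimum approaches its limit $\rho_\infty$ as $1/C$, and proposed $\rho_\infty$ as a lower bound for the usual benchmark $C=0.01N$. Much less is known about budgets below the threshold. Mugisha and Zhou~\cite{MZ} observed an abrupt collapse of the giant component under decycling attacks. Cirigliano et al.~\cite{Cir} recently found a discontinuous transition for link-removal protocols that reach the optimal threshold. These observations concern particular removal sequences, and leave open the order of the transition when the attack is optimized for each budget.

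In this paper we determine that order for the model with random costs. On ER graphs of every mean degree $c>1$, and on the other ensembles of Theorem~\ref{thm:main}, the largest component vanishes faster than any power of the distance to the threshold. Transitions of infinite order are known for percolation on growing networks~\cite{Callaway}. Here one is produced by optimization on graphs whose ordinary percolation transition is of second order. Random costs of links have the same effect on arbitrary locally tree-like networks, in the sense of Theorem~\ref{thm:general}. We also show that, with uniform costs, the exact value of $\rho_\infty$ is never a lower bound at fixed $C/N>0$.

The optimal decycling set is not known in this generality, so the proof cannot rely on its structure. Instead we show that it has a marginal price $\mu$. Links slightly cheaper than $\mu$ are removed in extensive numbers, while links dearer than $\mu$ are almost never removed. The slightly dearer links can therefore be treated as randomly placed, and they cut the remaining forest into large pieces at a price just above $\mu$ per piece. Restoring a removed link refunds just under $\mu$. We restore links so as to form many small components, each with more restored links than pieces, and the surplus outweighs the difference in price. The price $\mu$ is analogous to the critical weight of invasion percolation~\cite{CCN}, and the conclusion recalls the rounding of transitions by quenched disorder~\cite{AW}.

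Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states and proves the results, and Sec.~\ref{sec:end} discusses what remains open. The appendices contain two combinatorial lemmas and the required facts about random graphs.

\section{Random-cost model of the CD problem}
\label{sec:model}

Graphs may have loops and multiple links, which count as cycles. Each vertex $i$ has a cost $\omega_i\in[0,1]$, and each link $e$ has a cost $\kappa_e\in[0,1]$. An \emph{attack} is a set $\D$ of vertices and links, and $w(\D)$ is its total cost. A link can always be destroyed by removing one of its ends at a cost at most $1$. A link of cost $1$ is therefore effectively protected, and the choice $\kappa\equiv1$ is the problem in which only vertices can be removed.

Let $\sigma_C$ be the minimum cost of an attack that leaves components of at most $C$ vertices. Let $\tau$ be the minimum cost of a \emph{decycling} attack, one that leaves a forest. A forest with $n$ vertices can be $C$-dismantled by removing at most $n/C$ vertices~\cite[Lemma 2]{JT}. Hence
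\begin{equation}\label{eq:forest}
\sigma_C\le\tau+N/C .
\end{equation}

We also use an intermediate quantity. Let $\tau^{(y)}$ be the minimum cost of an attack after which each component can be made acyclic by deleting at most $yN$ vertices. After such an attack, at most $1/x$ components have more than $xN$ vertices. Making these acyclic and then cutting them gives
\begin{equation}\label{eq:heavy}
\sigma_{xN}\le\tau^{(y)}+yN/x+1/x .
\end{equation}

We call a probability law \emph{full} if its support is $[0,1]$. Atoms are allowed. For example, a full law is obtained by taking the cost to be uniform on $[0,1]$ with an arbitrarily small positive probability, and equal to $1$ otherwise.

By a \emph{random graph with degree law} $(p_k)$ we mean the configuration model, or the uniform simple graph, with degrees $d_1,\dots,d_N$ whose empirical law converges to $(p_k)$ and which satisfy
\begin{equation}\label{eq:exp}
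\sum_i e^{\beta d_i}\le BN
\end{equation}
for some fixed $\beta,B>0$. The degrees may be random, provided that the convergence holds in probability and Eq.~\eqref{eq:exp} holds with high probability (w.h.p.), that is, with probability tending to one as $N\to\infty$. This includes RR graphs and the ER graph $G(N,c/N)$.

For general networks, deterministic or random, let $b_R(v)$ be one plus the number of links with an end within distance $R$ of $v$. We use two conditions.
\begin{itemize}
\item[(H1)] For each $R\ge0$ there is a constant $K_R$ such that $\E\sum_v b_R(v)^2\le K_RN$.
\item[(H2)] For each $\ell$, the expected number of links on cycles of length at most $\ell$ is $o(N)$.
\end{itemize}
Condition (H1) is automatic for bounded degrees. It implies $\E M\le K_0N$.

\section{Results}
\label{sec:results}

\subsection{The order of the dismantling transition}

\begin{theorem}\label{thm:main}
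Let $\G$ be a random graph with degree law $(p_k)$, and let the vertex costs be independent with law $\nu$ on $[0,1]$. Put $\pi=1-\nu(\{0\})$, and suppose that
\begin{equation}\label{eq:super}
\pi\sum_k k(k-1)p_k>\sum_k kp_k .
\end{equation}
Assume one of the following.
\begin{itemize}
\item[(a)] Only vertices can be removed, $\nu$ is full, and either $p_2>0$ or $\pi<1$.
\item[(b)] The link costs are independent of each other and of everything else, with a common full law that has no atom at $0$.
\end{itemize}
Then $\tau/N$ converges in probability to a constant $\theta>0$. There is a constant $A$, and for every $\epsilon>0$ there is $x_0>0$, such that for each fixed $x\in(0,x_0)$, w.h.p.,
\begin{equation}\label{eq:main}
x^{\epsilon}\le\theta-\frac{\sigma_{xN}}{N}\le\frac{A}{\ln(1/x)} .
\end{equation}
\end{theorem}

Condition~\eqref{eq:super} says that a giant component survives the removal of the vertices of cost zero. Case (a) covers ER graphs for all $c>1$ when $\nu$ has no atom at $0$. It covers RR graphs of every degree at least three when $\nu$ has a small atom at $0$.

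Let $g(\rho)$ be the smallest relative size of the largest component that can be achieved with a budget $\rho N$. By Eq.~\eqref{eq:forest}, $g(\rho)\to0$ in probability for $\rho>\theta$. Apply Eq.~\eqref{eq:main} with $x=e^{-2A/\delta}$, and with $x=\delta^m$ and $\epsilon=1/m$. For every $m$ and each sufficiently small fixed $\delta>0$, we obtain w.h.p.
\begin{equation}\label{eq:order}
e^{-2A/\delta}\le g(\theta-\delta)\le\delta^m .
\end{equation}
This is the sense in which the transition has infinite order.

The right inequality in Eq.~\eqref{eq:main} is a quantitative form of the argument of Ref.~\cite{JT}. The new content is the left inequality, which comes from a statement about general networks.

\begin{theorem}\label{thm:general}
Consider networks satisfying (H1) and (H2), with arbitrary vertex costs in $[0,1]$. Let the link costs be independent of each other and of everything else, with a common full law. Suppose that $\liminf\E\tau/N>0$. Then every subsequence has a further subsequence along which $\E\tau/N$ tends to some $\theta$ and, for every $\epsilon>0$,
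\begin{equation}
\limsup_{N\to\infty}\frac{\E\sigma_{xN}}{N}\le\theta-x^\epsilon
\end{equation}
for all sufficiently small $x>0$.
\end{theorem}

Without disorder the saving remains positive, but it can be polynomially small.

\begin{proposition}\label{prop:unit}
Suppose that only vertices can be removed and that all have cost $1$.
\begin{itemize}
\item[(i)] If $M=O(N)$ and $\liminf\tau/N>0$, there are constants $a,\Delta>0$ such that $\sigma_{xN}\le\tau-ax^\Delta N$ for each fixed $x\in(0,1)$ and all large $N$.
\item[(ii)] For each $\Delta\ge4$ there are a constant $K$ and random networks of maximum degree $\Delta$, satisfying (H2), such that $\tau/N\to1/(\Delta+1)$ in probability and, for each fixed $x\in(0,1)$, w.h.p.\ $\sigma_{xN}\ge\tau-Kx^{(\Delta-3)/2}N$.
\end{itemize}
\end{proposition}

\subsection{The marginal price of a cycle}
\label{sec:price}

In this subsection and the next we assume the hypotheses of Theorem~\ref{thm:general}. All ties are broken by fixed deterministic rules.

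Let $n_t(\D)$ be the number of links in $\D$ of cost greater than $t$. For rational $0\le u<t\le1$, put
\begin{equation}
\tau_{t,u}=\min_{\D\ \mathrm{decycling}}\,[\,w(\D)-u\,n_t(\D)\,].
\end{equation}
Thus $\tau_{t,0}=\tau$ and $0\le\tau_{t,u}\le N$. We add a third condition, which can always be arranged by passing to a subsequence.
\begin{itemize}
\item[(H3)] All the limits $\theta_{t,u}=\lim\E\tau_{t,u}/N$ exist.
\end{itemize}
Write $\theta=\theta_{t,0}>0$. We shall prove the following.

\begin{proposition}\label{prop:core}
For every $\epsilon>0$ there is $y_0>0$ such that
\[
\limsup_{N\to\infty}\E\tau^{(y)}/N\le\theta-y^\epsilon\qquad(0<y<y_0).
\]
The number $y_0$ depends only on $\epsilon$, the law of the link costs, the limits $\theta_{t,u}$ and the constants $K_R$.
\end{proposition}

Theorem~\ref{thm:general} follows from this and Eq.~\eqref{eq:heavy} with $y=x^2$, after decreasing $\epsilon$.

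Call a sequence of decycling attacks $\D_N$ \emph{near-optimal} if $\E w(\D_N)\le\theta N+o(N)$. For rational $t\in(0,1]$ define
\begin{equation}
\gamma(t)=\inf_{0<u<t}\frac{\theta-\theta_{t,u}}{u}\ge0,
\end{equation}
where $u$ is rational.

\begin{lemma}\label{lem:gamma}
Every near-optimal sequence satisfies $\limsup\E n_t(\D_N)/N\le\gamma(t)$. For each $t$, some near-optimal sequence satisfies $\E n_t(\D_N)/N\to\gamma(t)$.
\end{lemma}

\begin{proof}
The first claim follows from $u\,n_t(\D_N)\le w(\D_N)-\tau_{t,u}$. For the second, let $\D^u$ attain $\tau_{t,u}$. Then
\[
w(\D^u)\le\tau+uM,\qquad u\,n_t(\D^u)\ge\tau-\tau_{t,u}.
\]
Thus $\liminf\E n_t(\D^u)/N\ge\gamma(t)$ for each $u$. Take $\D_N=\D^{u_N}$ with $u_N\to0$ sufficiently slowly.
\end{proof}

\begin{lemma}\label{lem:positive}
There is $t>0$ with $\gamma(t)>0$.
\end{lemma}

\begin{proof}
Let $\D$ be an optimal decycling attack. Choose $a\in(0,1)$ and $\Delta\ge1$ so that $a(1+K_0)+K_0/\Delta^2\le\theta/3$. Call a vertex \emph{ordinary} if $\omega_v>a$ and $b_0(v)\le\Delta$, and let $n'$ be the number of ordinary vertices in $\D$. The elements of cost at most $a$ and the vertices with $b_0(v)>\Delta$ contribute at most $\theta N/3$ to $\E w(\D)$. Hence, for large $N$,
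\begin{equation}\label{eq:half}
\E[n_a(\D)+n']\ge\theta N/2 .
\end{equation}

Choose a rational $t>0$ with $2t\Delta<a$, and let $q>0$ be the probability that a link cost lies in $(t,2t]$. Condition on the graph and the vertex costs, and fix an ordinary vertex $v$. Redraw the costs of the links at $v$, conditioned to lie in $(t,2t]$.

Suppose that $v\in\D$ before the redrawing. Replacing $v$ by all its links shows that the optimal cost strictly decreases. The new optimal attack must therefore contain a link at $v$, since otherwise it would have been cheaper than $\D$ with the old costs too.

The redrawn costs have the original law conditioned on an event of probability at least $q^\Delta$. So, under the original law, $\D$ contains a link at $v$ of cost greater than $t$ with probability at least $q^\Delta\,\mathbb P(v\in\D)$. Summing over $v$ gives $2\E n_t(\D)\ge q^\Delta\E n'$. Since also $n_t\ge n_a$, Eq.~\eqref{eq:half} and Lemma~\ref{lem:gamma} give $\gamma(t)>0$.
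\end{proof}

We define the marginal price by
\begin{equation}
\mu=\sup\{t:\gamma(t)>0\}\in(0,1].
\end{equation}
Note that $\gamma(1)=0$. Fix an integer $r>\max(6,3/\epsilon)$. We can choose rationals $t_1<t_2\le t_3\le1$ such that
\begin{equation}\label{eq:levels}
\gamma:=\gamma(t_1)>0,\quad\gamma(t_2)=0,\quad t_3\le\Big(1+\frac1{8r}\Big)t_1 .
\end{equation}
Here we take $\mu<t_2<t_3$ if $\mu<1$, and $t_2=t_3=1$ if $\mu=1$.

Call a link \emph{cheap} if $\kappa_e\le t_3$. We next find an almost optimal attack that is chosen without knowing which links of cost above $t_2$ are cheap. Set
\[
\kappa'_e=\begin{cases}\kappa_e,&\kappa_e\le t_2,\\ 1,&\kappa_e>t_2,\end{cases}
\]
and let $w'\ge w$ be the corresponding cost of an attack. Let $\mathcal I$ denote the information consisting of the graph, the vertex costs and $\kappa'$. Because the law is full, there is $p>0$ with the following property.
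\begin{itemize}
\item[(P)] Given $\mathcal I$, the links are cheap independently, each with probability at least $p$.
\end{itemize}

Let $\Gamma(\D)$ be the set of links in $\D$ with cost in $(t_1,t_2]$. Fix $u\in(0,t_1)$, and let $\D'$ minimize $w'(\D)-u|\Gamma(\D)|$ over decycling attacks. Then $\D'$ is determined by $\mathcal I$. Write $\Gamma=\Gamma(\D')$, and let $F$ be the forest left by $\D'$.

\begin{lemma}\label{lem:blind}
Both ends of each link of $\Gamma$ lie in the same tree of $F$. Moreover,
\begin{align}
\E|\Gamma|&\ge\gamma N-o(N),\label{eq:many}\\
\E w(\D')&\le(\theta+uK_0)N+o(N).\label{eq:cost}
\end{align}
\end{lemma}

\begin{proof}
A link of $\Gamma$ contributes $\kappa_e-u>0$ to the minimized quantity, so restoring it must create a cycle. This proves the first claim.

Let $\D_N$ be the sequence of Lemma~\ref{lem:gamma} for $t=t_1$. Since $\gamma(t_2)=0$, the same lemma gives $\E n_{t_2}(\D_N)=o(N)$. Hence $\E w'(\D_N)\le\theta N+o(N)$ and $\E|\Gamma(\D_N)|=\gamma N+o(N)$. Comparing $\D'$ with $\D_N$, we get
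\[
\E w'(\D')-u\E|\Gamma|\le\theta N-u\gamma N+o(N).
\]
Equation~\eqref{eq:many} follows from $w'(\D')\ge\tau$. Equation~\eqref{eq:cost} follows from $w\le w'$ and $|\Gamma|\le M$.
\end{proof}

\subsection{Construction of the dismantling attack}

We now modify $\D'$ to prove Proposition~\ref{prop:core}. The integers $\Delta$, $R$ and $L$ will be chosen in this order. None of them depends on $u$ or $N$.

\emph{Dividing the forest.} Let $F'$ be the union of the trees of $F$ with more than $L$ vertices. By Lemma~\ref{lem:tree} in Appendix~\ref{app:A}, there is a set $Z$ of at most $2N/L$ vertices such that each component of $F'-Z$ has at most $L$ vertices and is joined to $Z$ by at most two links. We choose $Z$ as a function of $\mathcal I$.

Let $Y$ be the set of cheap links of $F'$ that have an end at distance less than $R$ from $Z$, with distances measured in $F'$. We call the components of $F'-Y$ \emph{pieces}. Both $|Y|$ and the number of vertices at distance less than $R$ from $Z$ are at most $\sum_{z\in Z}b_R(z)$. By (H1) and the Cauchy--Schwarz inequality,
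\begin{equation}\label{eq:ball}
\E\sum_{z\in Z}b_R(z)\le N\sqrt{2K_R/L}.
\end{equation}
There are at most $|Y|+N/L$ pieces. Their expected number is thus at most $KN/\sqrt L$, where $K=1+\sqrt{2K_R}$.

Consider a vertex $v$ of $F'$ at distance at least $R$ from $Z$. At most two paths of $F'$ lead from $v$ to $Z$ without meeting $Z$ earlier. By (P), the last $R$ links of each such path include a link of $Y$ with conditional probability at least $1-(1-p)^R$. If this happens for every such path, the piece containing $v$ avoids $Z$, and so has at most $L$ vertices.

Call a vertex of $F'$ \emph{bad} if $b_0(v)>\Delta$ or if its piece has more than $L$ vertices. The expected number of bad vertices is at most $\eta N$, where
\begin{equation}
\eta=K_0/\Delta^2+2(1-p)^R+\sqrt{2K_R/L}.
\end{equation}
By the Cauchy--Schwarz inequality, the expected number of links meeting a bad vertex is at most $N\sqrt{K_0\eta}$. Fix $\Delta$ and $R$ so that $\sqrt{K_0\eta}\le\gamma/4$ for all sufficiently large $L$.

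By Lemma~\ref{lem:blind}, a link of $\Gamma$ whose ends are not in $F'$ lies on a cycle of length at most $L$. By (H2), the expected number of these links is $o(N)$. Let $\Gamma'$ consist of the links of $\Gamma$ whose ends lie in $F'$ and are not bad. For large $N$, Eq.~\eqref{eq:many} gives
\begin{equation}\label{eq:good}
\E|\Gamma'|\ge\gamma N/2 .
\end{equation}

\emph{Choosing the links to restore.} Form a multigraph $Q$ whose nodes are the pieces with at most $L$ vertices and whose edges are the links of $\Gamma'$. It has $n\le N$ nodes, with $\E n\le KN/\sqrt L$. Each node meets at most $\Delta L$ edges. Given a small $y>0$, set
\begin{equation}
L=\lceil y^{-3/r}\rceil,\quad
\lambda=\Big\lfloor\frac{\gamma\sqrt L}{4K}\Big\rfloor,\quad
s=\Big\lfloor\frac{yN}{4rL}\Big\rfloor .
\end{equation}
For small $y$ and large $N$, the ratio $s(\lambda-4)^r/N$ is at least a positive constant times
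\[
yL^{r/2-1}\ge y^{-1/2+3/r}.
\]
This diverges as $y\to0$, because $r>6$. We may therefore assume that $\lambda\ge5$ and $n<s(\lambda-4)^r$.

Lemma~\ref{lem:pack} in Appendix~\ref{app:A} now gives a family of node-disjoint subgraphs of $Q$, which we call \emph{groups}, each with at most $4rs$ nodes. Let $U$ be the set of all their nodes and $J$ the set of all their edges. The lemma gives
\begin{equation}\label{eq:dense}
|J|\ge\Big(1+\frac1{4r}\Big)|U|,\qquad
|U|\ge\frac{|\Gamma'|-\lambda n}{\Delta L}.
\end{equation}
Together with Eq.~\eqref{eq:good} and the choice of $\lambda$, this yields
\begin{equation}\label{eq:U}
\E|U|\ge\frac{\gamma N}{4\Delta L}.
\end{equation}

\emph{Choosing the links to cut.} Contracting every piece turns $F'$ into a forest with edge set $Y$. Root each of its trees. Let $Y'\subseteq Y$ consist of the links that join a piece of $U$ to its parent, so that $|Y'|\le|U|$. In a rooted tree, the path between two distinct nodes uses the parent edge of at least one of them. Hence no tree of $F-Y'$ contains two pieces of $U$.

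Define the new attack by
\[
\D''=(\D'\setminus J)\cup Y'.
\]
It leaves the graph $F-Y'+J$. Every link of $J$ joins pieces of one group, so each component of this graph meets the pieces of at most one group. Deleting the vertices of those pieces removes all links of $J$ from the component and leaves a forest. There are at most $4rsL\le yN$ such vertices. Therefore $\tau^{(y)}\le w(\D'')$.

Each restored link has cost greater than $t_1$, and each newly cut link has cost at most $t_3$. By Eqs.~\eqref{eq:levels} and \eqref{eq:dense},
\[
w(\D'')\le w(\D')-t_1|J|+t_3|U|\le w(\D')-\frac{t_1}{8r}|U|.
\]
Take expectations, use Eqs.~\eqref{eq:cost} and \eqref{eq:U}, and let $N\to\infty$ and then $u\to0$. This gives
\begin{equation}
\limsup_{N\to\infty}\frac{\E\tau^{(y)}}N\le\theta-\frac{t_1\gamma}{32r\Delta\lceil y^{-3/r}\rceil}.
\end{equation}
The constants $t_1$, $\gamma$ and $\Delta$ do not depend on $y$, and $3/r<\epsilon$. The saving therefore exceeds $y^\epsilon$ for all small $y$. The choices made used only the data listed in Proposition~\ref{prop:core}. This proves that proposition and Theorem~\ref{thm:general}. \qed

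\subsection{The dismantling problem on random graphs}

We prove Theorem~\ref{thm:main}, using facts (B1)--(B5) of Appendix~\ref{app:B}.

\emph{Reductions.} It suffices to treat the configuration model with deterministic degrees. Indeed, our constants depend only on $(p_k)$, $\beta$, $B$ and the cost laws, so we may condition on the degrees. Under Eq.~\eqref{eq:exp}, the configuration model is simple with probability bounded away from zero~\cite{Jsimple}. Statements that hold w.h.p.\ thus pass to the uniform simple graph.

We may also assume that $\pi=1$. Removing all vertices of cost zero changes neither $\tau$ nor $\sigma_C$. Given its degrees, the remaining graph is a configuration model, and its limiting degree law is the binomial thinning of $(p_k)$ with retention probability $\pi$~\cite{Jperc}. This law is supercritical by Eq.~\eqref{eq:super}, and it gives positive mass to degree two if $\pi<1$. Changing the number of vertices by a constant factor only changes $A$ and $x_0$.

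\emph{The left inequality in case (b).} Conditions (H1) and (H2) hold by (B1), condition (H3) holds along the whole sequence by (B2), and $\theta>0$ by (B3). Proposition~\ref{prop:core} and Eq.~\eqref{eq:heavy} with $y=x^2$ give the inequality in expectation for every $\epsilon$. By (B4), it holds w.h.p., and $\tau/N\to\theta$ in probability.

\emph{The left inequality in case (a).} Here $p_2>0$, and vertices of degree two will supply the random link costs. Discard the components that consist only of vertices of degree two. They contain $o(N)$ vertices in expectation, since short cycles are rare and the probability of following $\ell$ successive vertices of degree two decays exponentially in $\ell$.

Replace each remaining maximal path with interior vertices of degree two by a single link. This gives a configuration model $\G_0$ on the vertices of degree other than two. Let $M_0$ be its number of links. It is still supercritical, because $k(k-2)$ vanishes at $k=2$. Give each link of $\G_0$ the least cost of the vertices suppressed on it, or cost $1$ if there are none.

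Attacks on $\G$ and on $\G_0$ translate into each other without increasing the cost, apart from the discarded components. A link with no suppressed vertex is removed by deleting one of its ends. Subdividing links does not increase the number of vertices needed to make a component acyclic. The argument for Eq.~\eqref{eq:heavy} therefore gives, with errors $o(N)$ in expectation,
\begin{align}
\tau(\G)&=\tau(\G_0)+o(N),\label{eq:red1}\\
\sigma_{xN}(\G)&\le\tau^{(y)}(\G_0)+yN/x+o(N).\label{eq:red2}
\end{align}

It remains to make the link costs independent. Condition on $\G_0$ and on the number $n$ of suppressed vertices. Their numbers on the links form a uniformly random composition of $n$ into $M_0$ nonnegative parts, because each composition arises from equally many pairings.

Compare this with independent geometric numbers on $\{0,1,\dots\}$ of mean $\lim p_2N/M_0>0$. Given their sum $\hat n$, these also form a uniform composition, and $\E|n-\hat n|=o(N)$. Uniform compositions of all integers are coupled by a P\'olya urn, which increases one part by one at each step. The two sets of link costs can thus be coupled to differ on at most $|n-\hat n|$ links. This changes $\tau$ and $\tau^{(y)}$ by $o(N)$ in expectation.

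In the geometric version the link costs are independent and have no atom at zero. Their law is full, since a link carries exactly one vertex with positive probability. Proposition~\ref{prop:core} therefore applies to $\G_0$, as in case (b). Equations~\eqref{eq:red1} and \eqref{eq:red2} with $y=x^2$, followed by (B4), give the convergence of $\tau/N$ and the left inequality for $\G$.

\emph{The right inequality.} Start from an optimal $xN$-dismantling attack. A remaining component with $v$ vertices and $e$ links can be made acyclic at a cost at most $e-v+1$. By (B5), w.h.p.\ all such components satisfy $e-v\le A_1v/\ln(1/x)$. By (H2), w.h.p.\ only $o(N)$ of them contain a cycle, since at most $N/\ell$ disjoint cycles are longer than $\ell$. Hence w.h.p.
\[
\tau\le\sigma_{xN}+A_1N/\ln(1/x)+o(N).
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Uniform removal costs}

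We now prove Proposition~\ref{prop:unit}.

For part (i), take a minimum decycling set. For a suitable fixed $\Delta$, it contains an independent set $I$ of size proportional to $N$ whose vertices have degree at most $\Delta$. Remove at most $\sqrt N$ further vertices to leave trees of size at most $\sqrt N$. Colour each tree and each vertex of $I$ independently and uniformly with one of $k=\lceil2/x\rceil$ colours. Restore a vertex of $I$ if all its neighbours in the trees have its colour.

Every resulting component is monochromatic. By Chebyshev's inequality, w.h.p.\ each colour is used on at most $xN$ vertices. The expected number of restored vertices is at least $k^{-\Delta}|I|$. As this number never exceeds $N$, it is at least $k^{-\Delta}|I|/2$ with probability bounded away from zero. Some colouring has both properties, which proves (i).

For part (ii), take a path on $n=\Delta h$ vertices and $h$ additional vertices, called hubs, each with $\Delta$ half-links. Attach these half-links to the vertices of the path by a uniformly random bijection. Then $N=(\Delta+1)h$. Removing all hubs shows that $\tau\le h$. A cycle of bounded length through $j$ hubs can be placed in $O(N^{2j})$ ways, each present with probability $O(N^{-2j})$. Thus (H2) holds.

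Consider an $xN$-dismantling set with fewer than $h$ vertices. It keeps some number $j$ of hubs and removes fewer than $j$ vertices of the path, so the path falls into at most $j$ intervals. Merge the remaining components into at most $3/x$ classes, each with at most $xN$ vertices. At least $(\Delta-1)j$ half-links of the kept hubs end at kept vertices, necessarily in the class of their hub.

There are at most $(eN/j)^{2j}$ choices of the kept hubs and the removed path vertices. There are at most $(3/x)^{2j}$ assignments of hubs and intervals to classes, and at most $2^{\Delta j}$ choices of $(\Delta-1)j$ half-links. The probability that $l$ specified half-links end in prescribed sets, each of size at most $xN$, is at most
\[
\frac{(xN)^l}{n(n-1)\cdots(n-l+1)}\le\Big(\frac{exN}{n}\Big)^l .
\]
The probability that such a dismantling set exists for a given $j$ is therefore at most
\[
\big[K'x^{\Delta-3}(N/j)^2\big]^j ,
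\]
where $K'$ depends only on $\Delta$. This is at most $2^{-j}$ for $j\ge Kx^{(\Delta-3)/2}N$, where $K=\sqrt{2K'}$. Hence w.h.p.
\[
\sigma_{xN}\ge h-Kx^{(\Delta-3)/2}N .
\]
Since $\tau\le h$, this is the required bound. Combining it with Eq.~\eqref{eq:forest} and letting $x\to0$ gives $\tau/N\to1/(\Delta+1)$. \qed

\section{Conclusion and Discussion}
\label{sec:end}

We have shown that the optimal dismantling transition has infinite order for the random graphs and random costs of Theorem~\ref{thm:main}. These include ER graphs of every mean degree above one, with vertex removal only. The argument compares the unknown optimum with modifications of itself, so it applies whether or not replica symmetry is broken.

The theorem is compatible with the abrupt collapse seen in Refs.~\cite{MZ,Cir}. A decycling attack that is stopped early may leave one large component. An attacker who knows the budget in advance does much better by keeping cycles inside many separate small components. For the same reason, the decycling threshold is not the optimum for a benchmark with fixed $C/N>0$. By Proposition~\ref{prop:unit}(i), this remains true for uniform costs.

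Several questions are left open. First, the bounds in Eq.~\eqref{eq:order} do not identify the form of the singularity. The number $x_0$ is also not explicit, because we have no lower bound on $\gamma(t)$ as $t$ approaches $\mu$. Second, we do not determine the order of the transition for uniform costs on ER or RR graphs. Proposition~\ref{prop:unit}(ii) shows that a proof of infinite order must use more than bounded degrees and the scarcity of short cycles. RR graphs with vertex removal only and atomless costs are not covered either. Third, our results give strict monotonicity at the lower end $C/N\to0$ in the question of Janson and Thomason, but not between two arbitrary positive values of $C/N$.

\appendix

\section{Two combinatorial lemmas}
\label{app:A}

The first lemma is a standard decomposition of forests. The second uses the breadth-first search argument familiar from bounds on short cycles, as in Ref.~\cite{EP}.

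\begin{lemma}\label{lem:tree}
Let $F$ be a forest with at most $N$ vertices, and let $L\ge1$. There is a set $Z$ of at most $2N/L$ vertices such that each component of $F-Z$ has at most $L$ vertices and is joined to $Z$ by at most two links.
\end{lemma}

\begin{proof}
Start with an $L$-dismantling set of size at most $N/L$. Root each tree, and add the lowest common ancestors of all pairs of chosen vertices in the same tree. This at most doubles the size, and the resulting set $Z$ is closed under taking lowest common ancestors. A component of $F-Z$ has at most one link to a vertex of $Z$ above it. If it had links to two vertices of $Z$ below it, their lowest common ancestor would lie in the component, which is impossible.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $r,s\ge1$ and $\lambda\ge5$ be integers. Let $Q$ be a multigraph with $n<s(\lambda-4)^r$ nodes and $m$ edges, in which each node meets at most $\Lambda$ edges. Then $Q$ has a family of node-disjoint subgraphs that together cover at least $(m-\lambda n)/\Lambda$ nodes. Each subgraph has at most $4rs$ nodes, and at least $1+1/(4r)$ times as many edges as nodes.
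\end{lemma}

\begin{proof}
We first show that every nonempty subgraph $Q'$ of minimum degree at least $\lambda$ contains a nonempty subgraph of the required kind. If $Q'$ has at most $s$ nodes, take $Q'$ itself. Otherwise, start with a subgraph $P$ consisting of $s$ nodes and no edges. We enlarge it $2s$ times. Each step adds at most $2r-1$ nodes, and exactly one more edge than nodes.

At every stage $P$ has at most $|P|+s\le2|P|$ edges. Hence at least $(\lambda-4)s$ half-edges at its nodes do not belong to its edges. Explore $Q'$ from $P$ in breadth-first order to depth $r$, using only edges outside $P$. If every explored edge reached a new node, level $r$ would contain at least $(\lambda-4)s(\lambda-1)^{r-1}>n$ nodes. So some explored edge reaches a node already seen. Add this edge and the search paths from its ends back to $P$. This is a step of the stated form.

At the end $P$ has $v\le4rs$ nodes and $v+s\ge(1+1/(4r))v$ edges, as required.

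Now take a maximal family of node-disjoint nonempty subgraphs of this kind, and let $U$ be the set of nodes covered. The multigraph $Q-U$ has no nonempty subgraph of minimum degree at least $\lambda$. Deleting nodes of smaller degree one at a time shows that it has at most $\lambda n$ edges. Thus $m\le\lambda n+\Lambda|U|$.
\end{proof}

\section{Facts about the configuration model}
\label{app:B}

Throughout this appendix the degrees are deterministic and satisfy Eq.~\eqref{eq:exp}, and their limiting law is supercritical. The vertex costs are independent and identically distributed, and so are the link costs. Neither law has an atom at zero.

\emph{(B1) Local counts.} All moments of the degrees are bounded. The expected number of copies of a fixed connected multigraph with $v$ vertices and $e$ links is therefore $O(N^{v-e})$. Taking cycles gives (H2). The sum $\sum_v(b_R(v)-1)^2$ is at most the number of pairs of walks of length at most $R+1$ with a common starting point. Their union is connected, so $v-e\le1$, and (H1) follows.

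\emph{(B2) Existence of limits.} We use the following theorem of Salez~\cite{Salez}, which builds on the interpolation method of Ref.~\cite{BGT}. Let $f$ be an isomorphism-invariant function on finite multigraphs that is additive over disjoint unions. Suppose that the matrices $\big(f(H+ij)-f(H)\big)_{i,j}$ have uniformly bounded entries and are negative semidefinite on vectors with sum zero. If the empirical degree law and its mean converge, to a law and its finite mean, then $f(\G)/N$ converges for the configuration model. The limit depends only on $f$ and that law.

We apply this to $f(H)=-\E\tau_{t,u}(H)$, where the expectation is over the costs. The quantity $\tau_{t,u}$ is just $\tau$ with the modified link costs $\kappa_e-u\mathbf 1\{\kappa_e>t\}\in[0,1]$, so it suffices to consider $\tau$. Additivity is clear.

Fix the costs on $H$. Write $i\sim_z j$ if $i$ and $j$ are both kept, and are connected, after every decycling attack on $H$ of cost at most $\tau(H)+z$. If the new link has cost $\kappa$, then
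\[
\tau(H+ij)-\tau(H)=\int_0^\kappa\mathbf 1\{i\sim_z j\}\,dz .
\]
Indeed, one either pays for the new link or uses an attack after which $i$ and $j$ are not connected. The relation $\sim_z$ is symmetric and transitive, so its indicator matrix is positive semidefinite. The hypotheses of the theorem hold, and (H3) follows by bounded convergence.

\emph{(B3) Positivity.} W.h.p.\ the cycle rank of a supercritical configuration model is at least a positive constant times $N$. For $p_1=0$ this follows by counting links and non-isolated vertices. For $p_1>0$, let $\phi(z)=\sum_kp_kz^k$, and let $\xi\in(0,1)$ solve $\phi'(\xi)=\phi'(1)\xi$. The giant component has $(1-\phi(\xi))N+o(N)$ vertices and $\frac12\phi'(1)(1-\xi^2)N+o(N)$ links~\cite{JL}. The difference per vertex is $\int_\xi^1[\phi'(1)z-\phi'(z)]\,dz$, which is positive by the strict convexity of $\phi'$.

A decycling attack must therefore destroy a linear number of links. Since $\sum_id_i^2=O(N)$, it contains a linear number of elements. The fraction of all elements with cost below $a$ tends to zero as $a\to0$. Hence $\theta>0$.

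\emph{(B4) Concentration.} Changing one cost changes $\tau$ or $\sigma_C$ by at most $1$. Switching the ends of two links changes them by at most $2$. The Azuma--Hoeffding inequality, applied to the exposure of the pairing and the costs as in Ref.~\cite{Wormald}, shows that both quantities are w.h.p.\ within $o(N)$ of their means.

\emph{(B5) Small sets are sparse.} We follow the first-moment argument of Ref.~\cite{JT}, keeping track of its dependence on the size. A vertex set of total degree $d$ spans at least $m$ links with probability at most
\[
\binom d{2m}\Big(\frac mM\Big)^m\le e^{\beta d}\Big(\frac m{\beta^2M}\Big)^m .
\]
By Eq.~\eqref{eq:exp}, the sum of $e^{\beta d}$ over all sets of size $v$ is at most $(eBN/v)^v$. For $v<m\le2v$, the expected number of sets of size $v$ spanning at least $m$ links is thus at most $A_0^v(v/N)^{m-v}$, for some constant $A_0\ge e$.

Put $A_1=2\ln A_0$. For $v\le N/A_0^2$, take $m-v=\lceil A_1v/\ln(N/v)\rceil$, which lies between $1$ and $v$. The bound is then at most $\min\{(v/N)^{1/2},A_0^{-v}\}$, and its sum over $v$ tends to zero. Hence, for $x\le A_0^{-2}$, w.h.p.\ every set of $v\le xN$ vertices spans at most $v+A_1v/\ln(1/x)$ links.

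\begin{thebibliography}{99}
\bibitem{EF} K. Edwards and G. Farr, J. Combin. Theory Ser. B \textbf{82}, 30 (2001).
\bibitem{JT} S. Janson and A. Thomason, Combin. Probab. Comput. \textbf{17}, 259 (2008); arXiv:0709.1787.
\bibitem{Qin} S.-M. Qin, \emph{Spin-glass model for the C-dismantling problem}, arXiv:1811.11394.
\bibitem{Ren} X.-L. Ren, N. Gleinig, D. Helbing, and N. Antulov-Fantulin, Proc. Natl. Acad. Sci. USA \textbf{116}, 6554 (2019).
\bibitem{MM} F. Morone and H. A. Makse, Nature \textbf{524}, 65 (2015).
\bibitem{Zhou} H.-J. Zhou, Eur. Phys. J. B \textbf{86}, 455 (2013).
\bibitem{Braunstein} A. Braunstein, L. Dall'Asta, G. Semerjian, and L. Zdeborov\'a, Proc. Natl. Acad. Sci. USA \textbf{113}, 12368 (2016).
\bibitem{MZ} S. Mugisha and H.-J. Zhou, Phys. Rev. E \textbf{94}, 012305 (2016).
\bibitem{Cir} L. Cirigliano, C. Castellano, M. Kim, F. Radicchi, and H. Sun, \emph{Critical properties of the network dismantling transition}, arXiv:2608.27613.
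\bibitem{Callaway} D. S. Callaway, J. E. Hopcroft, J. M. Kleinberg, M. E. J. Newman, and S. H. Strogatz, Phys. Rev. E \textbf{64}, 041902 (2001).
\bibitem{CCN} J. T. Chayes, L. Chayes, and C. M. Newman, Commun. Math. Phys. \textbf{101}, 383 (1985).
\bibitem{AW} M. Aizenman and J. Wehr, Commun. Math. Phys. \textbf{130}, 489 (1990).
\bibitem{Jsimple} S. Janson, Combin. Probab. Comput. \textbf{18}, 205 (2009).
\bibitem{Jperc} S. Janson, Electron. J. Probab. \textbf{14}, 86 (2009).
\bibitem{EP} P. Erd\H{o}s and L. P\'osa, Canad. J. Math. \textbf{17}, 347 (1965).
\bibitem{Salez} J. Salez, Combin. Probab. Comput. \textbf{25}, 436 (2016).
\bibitem{BGT} M. Bayati, D. Gamarnik, and P. Tetali, Ann. Probab. \textbf{41}, 4080 (2013).
\bibitem{JL} S. Janson and M. J. Luczak, Random Struct. Algorithms \textbf{34}, 197 (2009).
\bibitem{Wormald} N. C. Wormald, in \emph{Surveys in Combinatorics, 1999} (Cambridge University Press, Cambridge, 1999), p.~239.
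\end{thebibliography}

\end{document}
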